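\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{Polylogarithmic iteration-complexity of the gradient method on Riemannian manifolds with curvature bounded below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Ferreira and Melo proved that, on a complete finite dimensional manifold of non-negative curvature, the gradient method minimizes a convex function with Lipschitz gradient to accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. We show that, under the same hypotheses, an explicit adaptive choice of positive stepsizes reduces this number to $\mathcal O(\log^{6n}(1/\epsilon))$, where $n$ is the dimension. The bound depends on the manifold only through $n$. It extends to H\"older continuous gradients. It also extends to curvature at least $-\kappa$, at the cost of a factor that is linear, up to a logarithm, in $\sqrt\kappa$ times the initial distance to a solution.

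\medskip\noindent
{\bf keywords:} Complexity, gradient method, adaptive stepsizes, gradient flow, Riemannian manifold.
\end{abstract}

\section{Introduction}

Convexity along geodesics makes it possible to give global guarantees for optimization methods on Riemannian manifolds. Among these methods, the gradient method asks the least of the geometry. It needs the gradient and the exponential map, and it never compares vectors in different tangent spaces. Its only free parameters are the stepsizes, so it is natural to ask how much can be gained by choosing them well.

Let $f$ be convex with $L$-Lipschitz gradient, and let $R$ be the distance from the initial point to a minimizer. Zhang and Sra \cite{ZS} obtained a curvature dependent rate $\mathcal O(1/N)$ on Hadamard manifolds. Bento, Ferreira and Melo \cite[Theorem 2]{BFM} proved that, on complete finite dimensional manifolds of non-negative curvature, the stepsize $1/L$ gives
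\begin{equation}\label{eq:BFM}
f(p_N)-f^*\le \frac{LR^2}{2N}.
\end{equation}
Bounds of the same order for curvature bounded below appear in \cite{FLP,MRP}. In Euclidean space, the silver stepsizes of Altschuler and Parrilo \cite{AP} raise the exponent of $N$ to $\log_2(1+\sqrt2)\approx1.2716$. This is the best dimension-free exponent for predetermined stepsizes \cite{YL,JH}. Adaptive and randomized rules do better \cite{Ada,Ran,Unk}, with exponents $1.275$ in \cite{Ada} and $1.3608$ in \cite{Unk}. Park, Roy, Siegel and Bhattacharya \cite{PRSB} obtained the silver rate in non-negative curvature under a stronger notion of convexity. Momentum methods reach $\mathcal O(1/N^2)$ under two-sided curvature bounds; see \cite{KY}.

All these complexity bounds are powers of $1/\epsilon$. If dependence on the dimension is allowed, cutting-plane schemes give bounds logarithmic in $1/\epsilon$. Rusciano \cite{Rus} bounds the number of oracle calls on Hadamard manifolds, using centerpoints for which no efficient construction is given. Criscitiello, Mart\'{\i}nez-Rubio and Boumal \cite{CMB} give an ellipsoid method for constant curvature.

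In this paper we show that the gradient method itself has polylogarithmic iteration-complexity in each fixed dimension $n$. Under the hypotheses of \eqref{eq:BFM}, our stepsizes give
\[
\min_{k\le N}f(p_k)-f^*\le 2^{13}LR^2\,2^{-c_nN^{1/(6n)}},
\]
where $c_n>0$ is explicit and depends only on $n$ (Corollary~\ref{cor:main}). This is faster than every power of $1/N$. Theorem~\ref{th:main} also weakens two hypotheses: the curvature need only be bounded below, and the gradient need only be H\"older continuous. No upper curvature bound or injectivity radius enters. The stepsizes are computed from function values and gradient norms at the iterates.

The proof borrows two classical ideas. The iterates are compared with the gradient flow through an inequality of the type introduced by Kobayashi \cite{Kob}. The dimension enters through nearly non-acute directions at widely separated scales, in the spirit of the strainers of Burago, Gromov and Perelman \cite{BGP} and of the length estimate of Manselli and Pucci \cite{MP} for steepest descent curves.

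Section~\ref{sec:basic} collects the geometric tools and states the problem. Section~\ref{sec:analysis} describes the stepsizes and proves the complexity bounds. Section~\ref{sec:final} discusses their limitations.

\section{Notations and basic results}\label{sec:basic}

Throughout, $M$ is a connected complete Riemannian manifold of dimension $n$, with distance $d$ and exponential map $\exp$. {\it Its sectional curvature is at least $-\kappa$, where $\kappa\ge0$.} We refer to \cite{CE} for background. The curvature bound is used only through the following known inequality.

\begin{proposition}\label{pr:hinge}
Let $p,q\in M$, and let $w\in T_pM$ satisfy $\exp_pw=q$ and $\|w\|=d(p,q)$. Then
\[
d^2(\exp_pv,q)\le d^2(p,q)+\left[1+\sqrt\kappa\,d(p,q)\right]\|v\|^2-2\langle v,w\rangle,\qquad v\in T_pM.
\]
\end{proposition}

Indeed, Toponogov's hinge theorem \cite[Theorem 2.2]{CE}, in which only one side has to be minimal, reduces the statement to the plane of curvature $-\kappa$. There it holds with the coefficient $s\coth s\le1+s$, where $s=\sqrt\kappa\,d(p,q)$, by \cite[Lemma 6]{ZS}.

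The dimension is used only through the next lemma, a perturbed form of a classical bound of Rankin.

\begin{lemma}\label{le:vectors}
If $w_1,\dots,w_k\in\mathbb R^n$ are unit vectors with $\langle w_i,w_j\rangle\le1/(8n^2)$ for $i\ne j$, then $k\le2n$.
\end{lemma}
\begin{proof}
It suffices to exclude $k=2n+1$. Let $\beta=1/(8n^2)$, let $Q$ be the Gram matrix, and let $U$ be the matrix of ones. The symmetric matrix $A=I+\beta U-Q$ has eigenvalues at most $1+\beta k$. Its entries are non-negative, so its eigenvalues are also at least $-(1+\beta k)$. Hence the eigenvalues of $Q$ are at most $2(1+\beta k)$. Since $Q$ has trace $k$ and rank at most $n$, we get $k\le2n(1+\beta k)\le2n+3/4$, a contradiction.
\end{proof}

A function $f:M\to\mathbb R$ is {\it convex} if its composition with every geodesic is convex. From now on $f$ is convex and continuously differentiable, and we write
\[
G(p):=\|\grad f(p)\|.
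\]
Convexity gives, for all $p,q\in M$ and $v\in T_pM$,
\begin{equation}\label{eq:convex}
f(\exp_pv)\ge f(p)+\langle\grad f(p),v\rangle,\qquad f(p)-f(q)\le G(p)\,d(p,q).
\end{equation}

We denote by $\Phi_tp$ the {\it gradient flow}, that is, the value at time $t$ of the solution of $\alpha'=-\grad f(\alpha)$, $\alpha(0)=p$. It is used only in the analysis. The following properties are standard (see \cite{AGS}), and we include their short proof.

\begin{lemma}\label{le:flow}
The gradient flow exists and is unique for all $t\ge0$. For $p,q\in M$ and $t>0$:
\begin{itemize}
\item[(i)] $s\mapsto G(\Phi_sp)$ is non-increasing, and $f(p)-f(\Phi_tp)=\int_0^tG(\Phi_sp)^2ds$;
\item[(ii)] $d^2(\Phi_tp,q)\le d^2(p,q)+2\int_0^t[f(q)-f(\Phi_sp)]\,ds$;
\item[(iii)] $d(\Phi_tp,q)\le d(p,q)+tG(q)$;
\item[(iv)] $G(\Phi_tp)^2\le G(q)^2+d^2(p,q)/t^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\alpha,\beta$ be $C^1$ curves. Let $v$ and $w$ be the initial velocities of a minimal geodesic on $[0,1]$ from $\alpha(t)$ to $\beta(t)$ and of its reverse. By the first variation formula, the upper right derivative of $d^2(\alpha,\beta)/2$ at $t$ is at most $-\langle\alpha',v\rangle-\langle\beta',w\rangle$. If $\alpha$ is a solution, then $-\langle\alpha',v\rangle\le f(\beta)-f(\alpha)$ by \eqref{eq:convex}. Taking $\beta$ constant gives (ii).

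Taking two solutions shows that their distance is non-increasing. This gives uniqueness. Applied to a solution and its time shifts, it shows that the speed is non-increasing, whence (i). Global existence follows from Peano's theorem and completeness. Item (iii) follows from $d(\Phi_tp,\Phi_tq)\le d(p,q)$ and $d(\Phi_tq,q)\le tG(q)$.

Finally, (i) gives $f(\Phi_sp)\ge f(\Phi_tp)+(t-s)G(\Phi_tp)^2$ for $s\le t$. With $r=d(\Phi_tp,q)$, item (ii) and \eqref{eq:convex} yield
\[
t^2G(\Phi_tp)^2\le d^2(p,q)-r^2+2tG(q)r\le d^2(p,q)+t^2G(q)^2.\qedhere
\]
\end{proof}

An iteration of the gradient method has the form
\begin{equation}\label{eq:GM}
p_{k+1}=\exp_{p_k}(-t_k\grad f(p_k)),\qquad t_k>0.
\end{equation}
By Proposition~\ref{pr:hinge} and \eqref{eq:convex}, for every $q\in M$,
\begin{equation}\label{eq:step}
d^2(p_{k+1},q)\le d^2(p_k,q)+\left[1+\sqrt\kappa\,d(p_k,q)\right]t_k^2G(p_k)^2+2t_k[f(q)-f(p_k)].
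\end{equation}
For $\kappa=0$ this is \cite[Lemma 2]{BFM}.

\begin{definition}
A {\rm run} is a finite sequence of consecutive iterations \eqref{eq:GM}. Its {\rm duration} is $\sum t_k$, and its {\rm energy} is $2\sum t_k^2G(p_k)^2$.
\end{definition}

The next result shows that a run of small energy stays close to the flow, whatever its stepsizes.

\begin{lemma}\label{le:track}
The following statements hold.
\begin{itemize}
\item[(i)] If $\sqrt\kappa\,[d(p_k,z)+t_kG(z)]\le1$, then $d^2(p_{k+1},\Phi_{t_k}z)\le d^2(p_k,z)+2t_k^2G(p_k)^2$.
\item[(ii)] If a run from $x$ to $y$ has duration $S$ and energy $E$, and $\sqrt\kappa\,[\sqrt E+SG(x)]\le1$, then $d^2(y,\Phi_Sx)\le E$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $q=\Phi_{t_k}z$, so that $\sqrt\kappa\,d(p_k,q)\le1$. Lemma~\ref{le:flow}(i),(ii) give $d^2(p_k,q)\le d^2(p_k,z)+2t_k[f(p_k)-f(q)]$. Adding \eqref{eq:step} proves (i). Item (ii) follows by induction, applying (i) along the flow from $x$.
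\end{proof}

We consider the problem
\[
\min\{f(p):p\in M\}.
\]
{\it We assume that it has a solution $p_*$, with value $f^*$, and that for some $L>0$ and $\nu\in(0,1]$,}
\begin{equation}\label{eq:holder}
|G(p)-G(q)|\le L\,d(p,q)^\nu,\qquad p,q\in M.
\end{equation}
Since parallel transport is an isometry, a gradient that is $L$-Lipschitz in the sense of \cite{BFM} satisfies \eqref{eq:holder} with $\nu=1$.

\section{Iteration-complexity analysis}\label{sec:analysis}

This section has four parts. The first defines the stepsizes by a recursive procedure, called an epoch. The second analyzes a single epoch. The third shows that the recursion has depth at most $2n$, and the fourth counts the iterations.

\subsection{Gradient method with nested stepsizes}

Fix the constants
\[
b=2^{-7},\qquad K=2^{17}n^2,\qquad \delta=\frac{2^{-9}}{K},\qquad m=\frac{64K^2}{\delta^2}=2^{92}n^8.
\]
Given $p_0\in M$ and $0<\epsilon<G(p_0)$, let
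\[
\Lambda_0=\log_2\frac{2G(p_0)}{\epsilon},\qquad \bar\ell=\frac1{4K\sqrt\kappa\,\Lambda_0}\quad(\bar\ell=\infty\text{ if }\kappa=0).
\]
Since $\Lambda_0\ge1$,
\begin{equation}\label{eq:local}
\sqrt\kappa\,r\le1\quad\text{whenever }0\le r\le4K\bar\ell.
\end{equation}
In the statement of the method, $p$ denotes the current iterate. Only step (P1) changes it.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Gradient method with nested stepsizes.} Start at $p_0$. While $G(p)>\epsilon$, run an epoch.

\medskip
{\bf Epoch}
\begin{itemize}
\item[(E0)] Set $x=p$, $\Gamma=G(x)$, $\ell_0=\min\{(\Gamma/(8L))^{1/\nu},\bar\ell\}$ and $\ell_j=2^j\ell_0$.
\item[(E1)] For $j=0,1,\dots$, run Phase$(\Gamma,\ell_j,1)$. Leave this loop, setting $J=j$, after the first phase at whose end $f(x)-f(p)<\Gamma\ell_j/16$ or $2\ell_j>\bar\ell$.
\item[(E2)] For $j=J-1,\dots,0$, run Phase$(\Gamma,\ell_j,J)$.
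\end{itemize}
{\bf Phase}$(\Gamma,\lambda,\mu)$
\begin{itemize}
\item[(P1)] Perform one iteration \eqref{eq:GM} with stepsize $\lambda/(m\mu\Gamma)$.
\item[(P2)] While $G(p)>K\Gamma$, run a new epoch, with its own variables.
\item[(P3)] If the stepsizes used since this phase began, including those used in (P2), add up to less than $\lambda/\Gamma$, go to (P1).
\end{itemize}
\end{minipage}}

\medskip
An epoch follows the flow with growing stepsizes until the descent slows down. It then uses shrinking stepsizes to settle at a point with a smaller gradient. If a step lands where the gradient is much larger than $\Gamma$, further epochs bring the gradient back down.

We call $\Gamma$ the {\it level} of the epoch, and the epochs started in its steps (P2) its {\it children}. A {\it free moment} of an epoch is a moment of its execution, endpoints included, at which no child is in progress. The {\it length} $\ell$ of an epoch at a given moment is the largest $\ell_j$ among the phases it has begun. Initially $\ell=\ell_0$, and always $\ell\le\bar\ell$. Every phase begins and ends, and every step (P1) begins, at a point where $G\le K\Gamma$. Also, by \eqref{eq:holder},
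\begin{equation}\label{eq:ell0}
|G(q)-G(q')|\le\Gamma/8\quad\text{whenever }d(q,q')\le\ell_0.
\end{equation}
Termination of the epochs is not assumed. It is proved in Lemma~\ref{le:count}.

\subsection{Analysis of one epoch}

\begin{definition}
Consider a completed epoch from $x$ to $y$, with level $\Gamma$, length $\ell$, duration $S$ and energy $E$, where the iterations of all its descendants are included. It is {\rm regular} if
\begin{equation}\label{eq:R1}
\Gamma S\le6\ell,\qquad E\le\delta^2\ell^2,\qquad f(x)-f(\Phi_{\ell/\Gamma}x)\ge b\Gamma\ell,
\end{equation}
and
\begin{equation}\label{eq:R2}
G(y)\le2\Gamma,\qquad G(y)\le\Gamma/2\ \text{ if }\ 2\ell\le\bar\ell.
\end{equation}
\end{definition}

We will show that all completed epochs are regular. The key fact is item (iii) below: a regular epoch reduces the distance to any nearby flow line that is much slower than its own.

\begin{lemma}\label{le:regular}
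A regular epoch satisfies:
\begin{itemize}
\item[(i)] $f(y)\le f(x)-2^{-8}\Gamma\ell$;
\item[(ii)] $d(y,p_*)\le d(x,p_*)+\sqrt\kappa\,\delta^2\ell^2$;
\item[(iii)] if $d(x,z)\le\bar\ell$ and $G(z)\le2\Gamma/K$, then $d^2(y,\Phi_Sz)\le d^2(x,z)-2^{-15}\ell^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p_k$ be an iterate of the epoch, reached after a duration $\tau_k$. By \eqref{eq:R1}, \eqref{eq:local} and Lemma~\ref{le:track}(ii), we have $d(p_k,\Phi_{\tau_k}x)\le\delta\ell$. Thus $d(p_k,x)\le7\ell$, and \eqref{eq:convex} and \eqref{eq:R2} give
\begin{equation}\label{eq:values}
f(p_k)\ge f(\Phi_{\tau_k}x)-\delta\Gamma\ell,\qquad f(y)\le f(\Phi_Sx)+2\delta\Gamma\ell.
\end{equation}
Step (P3) ensures $S\ge\ell/\Gamma$, so $f(\Phi_Sx)\le f(x)-b\Gamma\ell$. This proves (i).

The function $t\mapsto f(\Phi_tx)-f(\Phi_Sx)$ is non-increasing and non-negative on $[0,S]$, and it is at least $b\Gamma\ell-\Gamma^2t$. Its integral, and hence each of its left Riemann sums, is at least $b^2\ell^2/2$. By \eqref{eq:values} and $\Gamma S\le6\ell$,
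\[
2\sum_kt_k[f(p_k)-f(y)]\ge(b^2-36\delta)\ell^2.
\]
Now sum \eqref{eq:step} over the epoch, with an arbitrary $q=z$. Since $\sqrt\kappa\,d(p_k,z)\le1+\sqrt\kappa\,d(x,z)$, we obtain
\begin{equation}\label{eq:sum}
d^2(y,z)\le d^2(x,z)+\left[1+\sqrt\kappa\,d(x,z)\right]\delta^2\ell^2+2S[f(z)-f(y)]-(b^2-36\delta)\ell^2.
\end{equation}
For $z=p_*$ this gives $d^2(y,p_*)\le d^2(x,p_*)+\sqrt\kappa\,d(x,p_*)\delta^2\ell^2$, which implies (ii).

For (iii), Lemma~\ref{le:flow}(ii) and $f(\Phi_sz)\ge f(z)-sG(z)^2$ yield
\[
d^2(y,\Phi_Sz)\le d^2(y,z)+2S[f(y)-f(z)]+S^2G(z)^2.
\]
Here $S^2G(z)^2\le144\ell^2/K^2$. Add \eqref{eq:sum}, and use $\sqrt\kappa\,d(x,z)\le1$ together with
\[
2\delta^2+36\delta+144/K^2\le b^2/2=2^{-15}.\qedhere
\]
\end{proof}

This allows us to charge the energy of the children to the steps of their parent, however many children there are.

\begin{lemma}\label{le:phase}
Suppose that Phase$(\Gamma,\lambda,\mu)$ of an epoch begins at $u$, and that some $z\in M$ satisfies $G(z)\le2\Gamma$ and $d(u,z)\le\delta\lambda$. Consider a free moment in this phase, and suppose that the children completed so far are regular. Then the run from $u$ up to that moment has duration at most $2\lambda/\Gamma$ and energy at most
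\[
\frac1{16}\left[\frac{\delta^2\lambda^2}{\mu}+d^2(u,z)\right].
\]
\end{lemma}
\begin{proof}
The phase executes its own step (P1) at most $m\mu$ times. The total energy of these iterations is at most
\[
E_1:=2m\mu\left(\frac{K\lambda}{m\mu}\right)^2=\frac{\delta^2\lambda^2}{32\mu}.
\]
At free moments, let $D=d^2(p,\Phi_sz)$, where $s$ is the duration since the phase began. Note that $G(\Phi_sz)\le2\Gamma$, and that every child has level greater than $K\Gamma$. As long as $D\le\lambda^2$, two facts hold. By Lemma~\ref{le:track}(i) and \eqref{eq:local}, a step (P1) increases $D$ by at most its energy. By Lemma~\ref{le:regular}(iii), a child of length $\ell'$ decreases $D$ by at least $2^{-15}\ell'^2$. Hence, by induction,
\[
D+2^{-15}\sum\ell'^2\le d^2(u,z)+E_1\le2\delta^2\lambda^2,
\]
where the sum is over the children completed in this phase. The energy of the run is therefore at most
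\[
E_1+\delta^2\sum\ell'^2\le E_1+2^{15}\delta^2\left[d^2(u,z)+E_1\right]\le2E_1+\frac{d^2(u,z)}{16}.
\]

Moreover, each child has $\ell'\le\lambda/2\le\bar\ell/2$. By \eqref{eq:R2}, within one execution of (P2) the levels $\Gamma'$ of successive children decrease at least by half. They all exceed $K\Gamma$, so the total duration of these children is at most $\sum6\ell'/\Gamma'\le6\lambda/(K\Gamma)$. The duration before the latest step (P1) was less than $\lambda/\Gamma$. The total is thus at most $(1+1/m+6/K)\lambda/\Gamma\le2\lambda/\Gamma$.
\end{proof}

\begin{proposition}\label{pr:epoch}
Every completed epoch is regular. Moreover, \eqref{eq:R1} holds at every free moment of every epoch, with $S$, $E$ and $\ell$ evaluated at that moment.
\end{proposition}
\begin{proof}
It suffices to treat an epoch whose completed children are regular. Indeed, induction on the number of iterations then shows that all completed epochs are regular, so this assumption always holds. Let
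\[
\varphi(t)=f(x)-f(\Phi_tx).
\]
By Lemma~\ref{le:flow}(i), $\varphi$ is concave and non-decreasing, and $\varphi(0)=0$.

\smallskip
{\it Step (E1).} We claim that the energy accumulated by the epoch is at most $\delta^2\ell_j^2/4$ at the free moments of phase $j$, and that its duration is at most $4\ell_j/\Gamma$. Assume this for the earlier phases. Phase $j$ then begins after a duration $\tau\le2\ell_j/\Gamma$, with accumulated energy at most $\delta^2\ell_j^2/16$. (Both are zero if $j=0$.) By Lemma~\ref{le:track}(ii), its initial point is within $\delta\ell_j/4$ of $z=\Phi_\tau x$, and $G(z)\le\Gamma$. Lemma~\ref{le:phase} proves the claim, since $1/16+1/16+1/256\le1/4$.

Let phase $j$ end at $p$, after a total duration $\tau\in[\ell_j/\Gamma,4\ell_j/\Gamma]$. Then $d(p,\Phi_\tau x)\le\delta\ell_j$, and $G\le K\Gamma$ at both points. By \eqref{eq:convex},
\begin{equation}\label{eq:test}
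|f(x)-f(p)-\varphi(\tau)|\le K\delta\Gamma\ell_j\le\Gamma\ell_j/32.
\end{equation}
If phase $j+1$ is begun, then $f(x)-f(p)\ge\Gamma\ell_j/16$. Hence $\varphi(4\ell_j/\Gamma)\ge\Gamma\ell_j/32$, and concavity gives
\[
\varphi(\ell_{j+1}/\Gamma)\ge\Gamma\ell_j/64=b\Gamma\ell_{j+1}.
\]
Also $\varphi(\ell_0/\Gamma)\ge(7/8)^2\Gamma\ell_0$ by \eqref{eq:ell0}. This proves the third inequality in \eqref{eq:R1} at all moments.

Suppose that (E1) ends, after a total duration $\tau$, and put $z_J=\Phi_\tau x$. Then $G(z_J)\le\Gamma$. If $2\ell_J\le\bar\ell$, the loop was left because $f(x)-f(p)<\Gamma\ell_J/16$. In that case \eqref{eq:test} gives $\tau G(z_J)^2\le\varphi(\tau)\le3\Gamma\ell_J/32$. Therefore
\begin{equation}\label{eq:zJ}
G(z_J)^2\le3\Gamma^2/32\quad\text{if }2\ell_J\le\bar\ell.
\end{equation}

\smallskip
{\it Step (E2).} Write the energy of the whole of (E1) as $a_J\ell_J^2$, and let $u_J$ be its final point. For $j<J$, write the energy of phase $j$ of (E2) as $a_j\ell_j^2$. Let $s_j$ be its duration and $u_j$ its final point, and put $z_j=\Phi_{s_j}u_{j+1}$. We prove, by downward induction on $j$ over the completed phases, that
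\begin{equation}\label{eq:down}
a_j\le\delta^2/4,\qquad d^2(u_j,z_j)\le a_j\ell_j^2,\qquad G(z_j)^2\le G(z_J)^2+2\delta^2\Gamma^2.
\end{equation}
This holds for $j=J$. Suppose that it holds for all indices greater than $j$. Then $G(z_{j+1})\le2\Gamma$ and
\[
d^2(u_{j+1},z_{j+1})\le4a_{j+1}\ell_j^2\le\delta^2\ell_j^2.
\]
Lemma~\ref{le:phase} gives
\begin{equation}\label{eq:aj}
s_j\le\frac{2\ell_j}{\Gamma},\qquad a_j\le\frac{\delta^2}{16J}+\frac{a_{j+1}}4\le\frac{\delta^2}4,
\end{equation}
and the same bounds hold at every free moment of the phase, whether or not it is completed. Since $\sqrt{a_j}\,\ell_j+s_jG(u_{j+1})\le4K\bar\ell$, Lemma~\ref{le:track}(ii) gives the second inequality in \eqref{eq:down}. Summing the recursion in \eqref{eq:aj} yields
\[
\sum_{i=j}^Ja_i\le\frac43\left(\frac{\delta^2}4+\frac{\delta^2}{16}\right)\le\frac{\delta^2}2.
\]
As $s_i\ge\ell_i/\Gamma$, Lemma~\ref{le:flow}(iv) gives $G(z_i)^2\le G(z_{i+1})^2+4a_{i+1}\Gamma^2$ for $j\le i<J$. Summing over $i$ completes the induction.

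At every free moment of (E2), the duration of the epoch is thus at most $(4\ell_J+2\sum_{j<J}\ell_j)/\Gamma\le6\ell_J/\Gamma$. Its energy is at most $(\delta^2/4)\sum_{j\le J}\ell_j^2\le\delta^2\ell_J^2$. This proves \eqref{eq:R1}.

Finally, $y=u_0$ is within $\ell_0$ of $z_0$. By \eqref{eq:ell0} and \eqref{eq:down},
\[
G(y)\le\sqrt{G(z_J)^2+2\delta^2\Gamma^2}+\Gamma/8\le2\Gamma.
\]
If $2\ell_J\le\bar\ell$, then \eqref{eq:zJ} bounds the middle expression by $\Gamma/\sqrt8+\Gamma/8<\Gamma/2$. This proves \eqref{eq:R2}.
\end{proof}

\subsection{Depth of the recursion}

We first show that an epoch has a child only after it has traveled a distance much greater than the length of that child.

\begin{lemma}\label{le:child}
The first phase of an epoch consists of $m$ iterations and starts no child. Consider an epoch with initial point $x$ and level $\Gamma$, either at the end of its first phase or at the start of a child. Let $x'$, $S$ and $\ell$ be its current point, duration and length. Then
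\begin{equation}\label{eq:anchor}
\Gamma S\le6\ell,\qquad d(x',\Phi_Sx)\le\delta\ell,\qquad b\ell/2\le d(x,\Phi_Sx)\le6\ell.
\end{equation}
In the second case, the length of the child never exceeds $\ell/K$.
\end{lemma}
\begin{proof}
By \eqref{eq:holder}, $G\le2\Gamma$ within distance $2\ell_0$ of $x$. Inductively, each of the first $m$ iterations moves by at most $2\ell_0/m$ and stays in this ball. This proves the first assertion.

At the moments considered, the epoch has therefore completed a phase with $\lambda\ge\ell/2$, so $S\ge\ell/(2\Gamma)$. Proposition~\ref{pr:epoch} and the concavity of $t\mapsto f(x)-f(\Phi_tx)$ give $f(x)-f(\Phi_Sx)\ge b\Gamma\ell/2$. The lower bound in \eqref{eq:anchor} follows from \eqref{eq:convex}. The other bounds follow from Proposition~\ref{pr:epoch}, Lemma~\ref{le:track}(ii) and Lemma~\ref{le:flow}(i).

Let the child have level $\Gamma'>K\Gamma$ and, at some moment, length $\ell'$. Put $z=\Phi_Sx$ and $T=\ell'/\Gamma'$. Proposition~\ref{pr:epoch} for the child, \eqref{eq:convex} and Lemma~\ref{le:flow}(iii) give
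\begin{align*}
b\Gamma'\ell'&\le[f(x')-f(z)]+[f(z)-f(\Phi_Tx')]\\
&\le\Gamma'\delta\ell+\Gamma(\delta\ell+T\Gamma)\le2\Gamma'\delta\ell+\Gamma'\ell'/K^2.
\end{align*}
Since $K^{-2}\le b/2$, we conclude that $\ell'\le4\delta\ell/b=\ell/K$.
\end{proof}

The next result is the geometric core of the paper. Seen from the current iterate, the initial points of the nested epochs lie in nearly non-acute directions.

\begin{proposition}\label{pr:depth}
If $e_1,\dots,e_k$ are epochs and $e_{i+1}$ is a child of $e_i$ for each $i<k$, then $k\le2n$.
\end{proposition}
\begin{proof}
Let $x_i$ and $\Gamma_i$ be the initial point and the level of $e_i$. Let $p=x_{k+1}$ be the final point of the first phase of $e_k$. Let $S_i$ and $\lambda_i$ be the duration and the length of $e_i$ at the start of $e_{i+1}$, or at the end of its first phase if $i=k$. Put $y_i=\Phi_{S_i}x_i$ and $r_i=d(p,x_i)$.

Lemma~\ref{le:child} gives $d(x_i,x_{i+1})\le7\lambda_i$ and $\lambda_{i+1}\le\lambda_i/K$. Thus
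\begin{equation}\label{eq:near}
d(p,y_i)\le\delta\lambda_i+7\sum_{j>i}\lambda_j\le\frac{8\lambda_i}K.
\end{equation}
Together with \eqref{eq:anchor}, this yields
\begin{equation}\label{eq:ri}
2^{-9}\lambda_i\le r_i\le7\lambda_i.
\end{equation}
Choose unit vectors $w_i\in T_pM$ with $\exp_p(r_iw_i)=x_i$.

Fix $i<j\le k$. Since $G(x_i)=\Gamma_i\le\Gamma_j/K$, Lemma~\ref{le:flow}(iii) gives
\[
d(y_j,x_i)\le d(x_j,x_i)+S_j\Gamma_i\le d(x_j,x_i)+6\lambda_j/K.
\]
By \eqref{eq:near}, we obtain $d(x_j,x_i)\ge r_i-14\lambda_j/K$. Hence
\[
d^2(x_j,x_i)\ge2r_i\,d(x_j,x_i)-r_i^2\ge r_i^2-28r_i\lambda_j/K.
\]
On the other hand, $\sqrt\kappa\,r_i\le1$ by \eqref{eq:ri} and \eqref{eq:local}, so Proposition~\ref{pr:hinge} gives
\[
d^2(x_j,x_i)\le r_i^2+2r_j^2-2r_ir_j\langle w_i,w_j\rangle.
\]
Comparing the last two inequalities and using \eqref{eq:ri}, we find
\[
\langle w_i,w_j\rangle\le\frac{r_j}{r_i}+\frac{14\lambda_j}{Kr_j}\le\frac{(7+14)\,2^9}{K}\le\frac1{8n^2}.
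\]
The result follows from Lemma~\ref{le:vectors}.
\end{proof}

\subsection{Complexity bounds}

Put
\[
R=d(p_0,p_*),\qquad \Lambda=\frac1\nu\log_2\frac{2^{12}LR^\nu}{\epsilon}.
\]
The method uses neither quantity. Since $G(p_*)=0$, \eqref{eq:holder} gives $G(p_0)\le LR^\nu$, so $1\le\Lambda_0\le\Lambda$.

\begin{lemma}\label{le:count}
An epoch that starts at a point $x$ with $G(x)>\epsilon$ and $d(x,p_*)\le2R$ is completed within $(2m\Lambda^3)^{2n}/\Lambda$ iterations.
\end{lemma}
\begin{proof}
By Proposition~\ref{pr:epoch} and \eqref{eq:convex}, its length satisfies $b\Gamma\ell\le f(x)-f^*\le2R\Gamma$. Hence $\ell\le2^8R$ at all moments. By Lemma~\ref{le:child}, every descendant has length at most $2^8R$, and starts within distance
\[
7\cdot2^8R\,(1+K^{-1}+K^{-2}+\cdots)\le2^{11}R
\]
of $x$. By \eqref{eq:holder}, the levels of all these epochs lie in $(\epsilon,2^{12}LR^\nu]$.

Consider any one of them. If it begins a phase of index $j\ge1$, then $\ell_0<\bar\ell$, so $2^j(\epsilon/(8L))^{1/\nu}\le\ell_j\le2^8R$. It follows that $j+1\le\Lambda$. This epoch therefore executes its own step (P1) at most $m\Lambda+m(\Lambda-1)^2\le m\Lambda^2$ times.

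Its children have length at most $\bar\ell/2$, so each completed child at least halves the gradient norm. Their levels lie in $(K\epsilon,2^{12}LR^\nu]$. Thus each execution of (P2) starts at most $\Lambda$ children, and the epoch has at most $m\Lambda^3$ children.

By Proposition~\ref{pr:depth} there are at most $2n$ generations. The number of iterations is therefore finite, and at most
\[
m\Lambda^2\sum_{i=0}^{2n-1}(m\Lambda^3)^i\le\frac{(2m\Lambda^3)^{2n}}{\Lambda}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $M$ be a complete $n$-dimensional Riemannian manifold with sectional curvature at least $-\kappa$. Let $f$ be a continuously differentiable convex function that has a minimizer $p_*$ and satisfies \eqref{eq:holder}. For $0<\epsilon<\|\grad f(p_0)\|$, the gradient method with nested stepsizes stops after
\[
N\le\left(1+2^{31}n^2\sqrt\kappa\,R\,\Lambda\right)\left(2^{93}n^8\Lambda^3\right)^{2n}
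\]
iterations, at a point satisfying
\[
\|\grad f(p_N)\|\le\epsilon,\qquad d(p_N,p_*)\le2R,\qquad f(p_N)-f^*\le2R\epsilon.
\]
\end{theorem}
\begin{proof}
Number the epochs started by the main loop $0,1,\dots$. Let epoch $i$ go from $x_i$ to $x_{i+1}$, with level $\Gamma_i>\epsilon$ and final length $\lambda_i$. We show by induction that these epochs are completed and that $d(x_i,p_*)\le2R$.

Suppose that the distance bound holds for $i\le k$ and that epoch $k$ is started. By Lemma~\ref{le:count} and Proposition~\ref{pr:epoch}, epochs $0,\dots,k$ are completed and regular. Let
\[
V_i=f(x_i)-f^*+2R\epsilon.
\]
For $i\le k$, \eqref{eq:convex} gives $V_i\le4R\Gamma_i$. Hence Lemma~\ref{le:regular}(i) yields
\[
V_{i+1}\le V_i-2^{-8}\Gamma_i\lambda_i\le V_i\exp\left(-2^{-10}\lambda_i/R\right).
\]
Since $V_0\le4RG(p_0)$ and $V_{k+1}\ge2R\epsilon$, it follows that
\begin{equation}\label{eq:total}
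\sum_{i=0}^k\lambda_i\le2^{10}R\Lambda_0.
\end{equation}
Now $\sqrt\kappa\,\lambda_i\le1/\Lambda_0$, so Lemma~\ref{le:regular}(ii) gives $d(x_{k+1},p_*)\le R+2^{10}\delta^2R\le2R$. This completes the induction.

Call epoch $i$ long if $2\lambda_i>\bar\ell$. By \eqref{eq:total}, the number of long epochs is at most
\[
A:=2^{13}K\sqrt\kappa\,R\Lambda_0^2=2^{30}n^2\sqrt\kappa\,R\Lambda_0^2.
\]
By \eqref{eq:R2}, a long epoch at most doubles the gradient norm, and every other epoch at least halves it. If epoch $k$ is started, then $\epsilon<\Gamma_k\le2^{2A-k}G(p_0)$, and so
\[
k+1\le2A+\Lambda_0\le\Lambda\left(1+2^{31}n^2\sqrt\kappa\,R\,\Lambda\right).
\]
Multiplying by the bound of Lemma~\ref{le:count} gives the bound on $N$. The stopping rule gives $G(p_N)\le\epsilon$, and \eqref{eq:convex} gives $f(p_N)-f^*\le2R\epsilon$.
\end{proof}

In the setting of \cite[Theorem 2]{BFM} we have $\bar\ell=\infty$, and the stepsizes do not depend on $\epsilon$. The main loop can then be continued as long as $G(p)>0$. If it stops, we extend the sequence as a constant.

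\begin{corollary}\label{cor:main}
Suppose that $M$ has non-negative curvature, and that $f$ is convex with $L$-Lipschitz gradient and has a minimizer. Let $c_n=2^{-31}n^{-8/3}$. For every $N\in\mathbb N$ there is $k\le N$ such that
\[
f(p_k)-f^*\le2^{13}LR^2\,2^{-c_nN^{1/(6n)}},\qquad \|\grad f(p_k)\|\le2^{12}LR\,2^{-c_nN^{1/(6n)}}.
\]
In particular, an iterate with $f(p_k)-f^*\le\eta$ appears within $\mathcal O(\log^{6n}(2+LR^2/\eta))$ iterations, where the implied constant depends only on $n$.
\end{corollary}
\begin{proof}
Take $\epsilon=2^{12}LR\,2^{-c_nN^{1/(6n)}}$. If $G(p_0)\le\epsilon$, then $k=0$ works by \eqref{eq:convex}. Otherwise apply Theorem~\ref{th:main} with $\kappa=0$ and $\nu=1$. Here $\Lambda=c_nN^{1/(6n)}$, so $(2^{93}n^8\Lambda^3)^{2n}=N$.
\end{proof}

The dimension-free bound \eqref{eq:BFM} can be kept as well. Its proof in \cite{BFM} shows that iterations with stepsize $1/L$ do not increase the distance to $p_*$. Hence, after $N$ such iterations followed by $N$ iterations with nested stepsizes, the best function value satisfies both \eqref{eq:BFM} and the bound of Corollary~\ref{cor:main}.

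\section{Final remarks}\label{sec:final}

We have shown that, in each fixed dimension and under a lower curvature bound, the choice of stepsizes alone makes the iteration-complexity of the gradient method polylogarithmic in the accuracy.

Two features of the result are needed. First, the stepsizes must depend on $f$. For predetermined stepsizes and $f(x)=\lambda x^2/2$ on $\mathbb R$, the error after $N$ iterations is $R^2/2$ times $\lambda\prod_k(1-t_k\lambda)^2$. This polynomial has derivative $1$ at $0$, so by Markov's inequality its maximum over $[0,L]$ is at least $L/(2(2N+1)^2)$. Second, dependence on $\sqrt\kappa\,R$ is to be expected. In hyperbolic space, even of fixed dimension, deterministic first-order methods need a number of oracle calls of this order, up to logarithms \cite{CB1,CB2}.

The constants are very large and we have not optimized them, so the rule is not proposed for practical use. The bound is exponential in $n$. It does not improve the dimension-free exponents in \cite{Ada,Ran,Unk}, and it does not settle the question in \cite{CMB} of a method polynomial in both $n$ and $\log(1/\epsilon)$. We do not claim that the exponent $6n$ is optimal. It would be interesting to know whether a lower bound on the Ricci curvature suffices.

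\begin{thebibliography}{99}

\bibitem{AP} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{BFM} G. C. Bento, O. P. Ferreira and J. G. Melo. Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds. arXiv:1609.04869, 2016.

\bibitem{BGP} Yu. Burago, M. Gromov and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. {\it Russian Math. Surveys}, 47(2):1--58, 1992.

\bibitem{CE} J. Cheeger and D. G. Ebin. {\it Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{CB1} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. {\it COLT}, 2022.

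\bibitem{CB2} C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. {\it COLT}, 2023.

\bibitem{CMB} C. Criscitiello, D. Mart\'{\i}nez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? {\it COLT}, 2023.

\bibitem{FLP} O. P. Ferreira, M. S. Louzeiro and L. F. Prudente. Gradient method for optimization on Riemannian manifolds with lower bounded curvature. arXiv:1806.02694, 2018.

\bibitem{JH} Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

\bibitem{KY} J. Kim and I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. {\it ICML}, 2022.

\bibitem{Kob} Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. {\it J. Math. Soc. Japan}, 27:640--665, 1975.

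\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. {\it Geom. Dedicata}, 38:211--227, 1991.

\bibitem{MRP} D. Mart\'{\i}nez-Rubio, C. Roux and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.

\bibitem{PRSB} J. Park, A. Roy, J. W. Siegel and A. Bhattacharya. Acceleration via silver step-size on Riemannian manifolds with applications to Wasserstein space. arXiv:2506.06160, 2025.

\bibitem{Rus} A. Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738, 2018.

\bibitem{YL} Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

\bibitem{ZS} H. Zhang and S. Sra. First-order methods for geodesically convex optimization. arXiv:1602.06053, 2016.

\bibitem{Ada} {\it Adaptive gradient descent breaks the silver rate}. Preprint, arXiv:2612.38130.

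\bibitem{Ran} {\it On randomization in smooth convex optimization and beating the silver exponent}. Preprint, arXiv:2612.42935.

\bibitem{Unk} {\it Stepsize-based acceleration of gradient descent with unknown smoothness constants}. Preprint, arXiv:2612.49304.

\end{thebibliography}

\end{document}
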